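# Stochastic Optimization with Decisions Truncated by Random Variables of Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded orders that are truncated by random capacities and then incur a convex Lipschitz cost. The capacities have fixed marginal distributions, and their joint distribution lies in some family. For a closed convex family, the worst-case cost is convex in the expected deliveries, for every such cost, if and only if the family is *tail-stable*. This means that it is closed under independent resampling of the capacities that exceed given levels. Our main result is one ordering policy that serves all tail-stable families at once. It observes only deliveries and cost subgradients, and it knows neither the marginals nor the family. With $n$ products and $T$ periods, its expected average cost exceeds the minimax cost of every tail-stable family containing the true distribution by at most $O(n\sqrt{\log T/T})$. For independent capacities, and for positively dependent capacities with a supermodular cost, it approaches the true optimum at this rate. No regularity of the distribution is required.

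**Keywords:** stochastic optimization • random capacity • dependence uncertainty • censored observations • hidden convexity • online learning

## 1. Introduction

Ordering under random supply capacities leads to problems of the form

$$
\tau(\mathcal P)=\inf_{u\in[0,1]^n}\ \sup_{P\in\mathcal P}F_P(u),\qquad F_P(u)=l(u)+E_P[f(u\wedge\Xi)].\tag{1}
$$

Here $u$ is the vector of orders, $\Xi$ is the vector of capacities, and their componentwise minimum $u\wedge\Xi$ is delivered. The fee $l$ is charged on orders and the cost $f$ on deliveries. The family $\mathcal P$ contains the joint distributions that the firm regards as possible, all with the same marginals.

The objective can be nonconvex in $u$ even when $\mathcal P$ is a single known distribution. Chen et al. (2018) transform it into a convex problem when the capacities are independent. Chen and Gao (2019), and Feng et al. (2019) for $l=0$, do so for positively dependent capacities and supermodular $f$. Chen and Gao show that their transformation can fail under other dependence, and they ask whether a more general convex reformulation exists. Both 2019 papers report that ignoring dependence can be expensive. Yet dependence is hard to measure, because a firm never sees how capacities move together above its orders.

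One operation addresses both difficulties. Given a distribution $P$ and levels $s$, let $P^s$ be obtained by independently redrawing each capacity that exceeds its level from its own marginal tail. A family closed under this operation is *tail-stable*. We prove the following for convex Lipschitz costs.

* **An exact condition for convexity (Theorem 1).** For a closed convex family, the transformation of Section 2 is exact for every cost if and only if the family is tail-stable. Dependence may have any sign, and the cost need not be supermodular.
* **One policy for all tail-stable families (Theorem 4).** Let $l$ be increasing, convex and Lipschitz. Under an arbitrary unknown $P$, the policy's expected average cost is at most $\min_u\sup_sF_{P^s}(u)+O(n\sqrt{\log T/T})$. It therefore attains $\tau(\mathcal P)$, up to this error, for every tail-stable $\mathcal P$ containing $P$. If $\mathcal P$ is also closed and convex, even a policy that is told $P$ cannot guarantee less than $\tau(\mathcal P)$ throughout $\mathcal P$.
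* **The same condition for learning (Theorem 5).** The policy also handles costs and dependence chosen by an adversary. In that setting, a closed convex family that is not tail-stable forces linear regret on every policy.

The use of expected deliveries as variables is due to Feng and Shanthikumar (2018). The extremal role of truncation is classical in insurance (Ohlin 1969). It has been extended to sums of positively dependent risks (Cai and Wei 2012) and to sums with completely unknown dependence (Cheung et al. 2014). Agrawal et al. (2012) and Gao and Kleywegt (2017) study other optimization problems under dependence uncertainty.

The closest algorithmic work is Chen et al. (2025), who obtain $\tilde O(\varepsilon^{-2})$ sample complexity for independent capacities under regularity conditions on their distribution. Fatkhullin et al. (2024), Ghai et al. (2022) and Barakat et al. (2026) analyze gradient methods for losses that become convex after a change of variables. The last of these obtains $O(\sqrt T)$ regret. Their bounds need a well-conditioned change of variables, which here means survival probabilities bounded away from zero. They also need the loss itself to be convex in the new variables, which fails under general dependence. Theorem 4 needs neither property. For censored newsvendor problems, see Huh and Rusmevichientong (2009) and Lugosi et al. (2017).

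Our guarantee for an arbitrary $P$ is a minimax guarantee, and we do not claim convergence to $\min_uF_P(u)$ for every $P$. The necessity statements concern the class of all convex costs. Decisions are continuous throughout. The learning results assume a risk-neutral firm, box constraints, marginals that stay fixed over time, and no inventory carryover.

We scale the largest admissible order to one and replace each nonnegative capacity by its minimum with one, so that $\Xi\in[0,1]^n$. The marginal of $\Xi_i$ is an arbitrary probability measure $\mu_i$, and $S_i(t)=\mu_i((t,1])$. The set of all joint distributions with these marginals is $\Gamma$. A *family* is a nonempty subset of $\Gamma$, and "closed" refers to weak convergence. A *cost function* is a convex Lipschitz function on $[0,1]^n$. Monotonicity is weak and componentwise.

## 2. Transformation Technique Under Unknown Dependence

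In this section $l:[0,1]^n\to\mathbb R\cup\{+\infty\}$ is increasing and $l(0)<\infty$. Constraints $Au\le b$ with $A\ge0$ and $b\ge0$ can therefore be absorbed into $l$.

**Definition 1.** Let $\Xi\sim P\in\Gamma$ and $s\in[0,1]^n$. Form $\Xi^s$ by replacing each $\Xi_i>s_i$ with an independent draw from $\mu_i$ conditioned on $(s_i,1]$. The other coordinates, and those with $S_i(s_i)=0$, are unchanged. Let $P^s\in\Gamma$ be the distribution of $\Xi^s$. A family $\mathcal P$ is *tail-stable* if $P^s\in\mathcal P$ for all $P\in\mathcal P$ and all $s$.

A firm that never orders more than $s$ cannot distinguish $P$ from $P^s$. Tail stability says that it does not rule out independence in the part of the distribution that it cannot see.

Following Chen and Gao (2019), call $P$ *positively dependent* if, for every $i$, the conditional distribution of $\Xi_{-i}$ given $\Xi_i=t$ is stochastically increasing in $t$. Call it *negatively dependent* if these distributions are stochastically decreasing.

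**Lemma 1.** *The following families, and their nonempty intersections, are tail-stable.*

(i) *The set $\Gamma$, the singleton $\{\otimes_i\mu_i\}$, and the set $\{P^s:s\in[0,1]^n\}$ for any $P\in\Gamma$.*

(ii) *The subset of $\Gamma$ defined by any one of the following: $k$-wise independence; being a mixture of at most $k$ product distributions; an upper bound on a $\phi$-divergence from $\otimes_i\mu_i$; upper bounds on the pairwise maximal correlations.*

(iii) *For positively dependent $P_0\in\Gamma$, the set of $P\in\Gamma$ with $E_P\varphi\le E_{P_0}\varphi$ for all bounded measurable supermodular $\varphi$. The same holds for negatively dependent $P_0$ and submodular $\varphi$.*

All proofs are in the appendix. The transformed problem replaces $u\wedge\xi$ by a delivery rule $v$:

$$
\begin{aligned}
\inf\quad& l(u)+\sup_{P\in\mathcal P}E_P[f(v(\Xi))]\\
\text{s.t.}\quad& v(\xi)=(v_1(\xi_1),\dots,v_n(\xi_n)),\quad v_i(0)=0,\quad v_i(1)\le u_i\le1,\\
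&0\le v_i(b)-v_i(a)\le b-a\quad\text{for all }0\le a\le b\le1\text{ and all }i.
\end{aligned}\tag{2}
$$

This is the formulation of Chen and Gao with a worst-case objective and an added bound on slopes. It is a convex problem when $l$ is convex.

There is also a finite-dimensional form. Let $m_i(u_i)=E[u_i\wedge\Xi_i]=\int_0^{u_i}S_i(t)\,dt$, and let $U_i(x_i)$ be the smallest order with expected delivery $x_i$. Define

$$
R_f(x)=\sup_{P\in\mathcal P}E_P[f(U(x)\wedge\Xi)],\qquad x\in\prod_i[0,E\Xi_i].
$$

**Theorem 1.** *For a closed convex family $\mathcal P$, the following are equivalent.*

(a) *$\mathcal P$ is tail-stable.*

(b) *Problems (1) and (2) have the same optimal value for every cost function $f$ and every increasing $l$.*

(c) *$R_f$ is convex for every cost function $f$.*

*Moreover, (a) implies (b) and (c) for any family. Under (a), a feasible $(u,v)$ in (2) yields the order $U(E[v(\Xi)])$, whose objective value in (1) is no larger.*

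Passing to the closed convex hull of $\mathcal P$ changes neither problem. Thus the theorem decides (b) and (c) for every family.

For supermodular $f$ and the first family in Lemma 1(iii), both suprema are attained at $P_0$. This recovers a convex reformulation for a single positively dependent distribution. For an arbitrary $P$, Lemma 1(i) shows that $\sup_sE_{P^s}[f(u\wedge\Xi)]$ is convex in the expected deliveries.

Consider the counterexample of Chen and Gao, with orders in $[-1,3]^2$ before rescaling. There $f(v)=2v_1^2+2v_1v_2+2v_2^2-8v_1-2v_2$, and $\Xi$ equals $(0,3)$ or $(2,1)$ with equal probability. The true optimal value is $-4$, whereas their transformation gives $-4.5$. Resampling adds only the independent distribution. The order $(2,0)$ costs $-4$ under both distributions, so problem (2) over this pair has the correct value $-4$.

The next identity underlies both Theorem 1 and the policy of Section 3.

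**Lemma 2.** *For each $i$, let $v_i:[0,1]\to[0,1]$ and $w_i:[0,1]\to\mathbb R$ be increasing Lipschitz functions that vanish at zero and have the same mean under $\mu_i$. Suppose that, for some $u_i$, the difference $w_i-v_i$ is increasing on $[0,u_i]$ and $w_i$ is constant on $[u_i,1]$. Then there is a probability measure $\beta$ on $[0,1]^n$ such that, under every $P\in\Gamma$,*

$$
w(\Xi)=\int E[v(\Xi^s)\mid\Xi]\,\beta(ds)\quad\text{almost surely}.\tag{3}
$$

*In particular, $w(\Xi)\in[0,1]^n$ almost surely, and every cost function satisfies*

$$
E_P[f(w(\Xi))]\le\sup_sE_{P^s}[f(v(\Xi))].\tag{4}
$$

### Least Favorable Distributions

Although $F_P$ can be nonconvex, the minimization and maximization in (1) can be exchanged.

**Theorem 2.** *Let $\mathcal P$ be closed, convex and tail-stable. Let $f$ be a cost function, and let $l$ be increasing, convex and lower semicontinuous. Then some $P^*\in\mathcal P$ satisfies $\inf_uF_{P^*}(u)=\tau(\mathcal P)$.*

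In the worst case over such a family, the firm gains nothing from randomizing its orders or from being told the joint distribution.

### Risk Attitude and Preservation of Convexity

Let $\rho_P$ be a fixed mixture of the risk measures $\mathrm{CVaR}_\alpha$, $\alpha\in[0,1)$, evaluated under $P$. For a state $z$ in a convex set, define

$$
W(z)=\inf_{u\in[0,1]^n}\Big\{l(z,u)+\sup_{P\in\mathcal P}\rho_P[f(z,u\wedge\Xi)]\Big\}.
$$

**Theorem 3.** *Let $\mathcal P$ be tail-stable. For each $z$, let $l(z,\cdot)$ be increasing and let $f(z,\cdot)$ be a cost function. Then $W(z)$ equals the optimal value of (2) with $\rho_P$ in place of $E_P$. If $l$ and $f$ are jointly convex, then $W$ is convex.*

For a single positively dependent distribution, Chen and Gao prove preservation results when $n=2$ and $f$ is supermodular. Their risk-averse transformation uses a sign condition on the partial derivatives of $f$. The worst-case problem over a tail-stable family needs none of these conditions.

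## 3. A Distribution-Free Ordering Policy

Solving (2) requires the marginals and the family, and it can be hard even when both are known. Take $\mathcal P=\Gamma$, Bernoulli$(1/2)$ marginals, $l=0$, and

$$
f(v)=\sum_{ij\in\mathcal E}|v_i-v_j|-n\sum_iv_i
$$

for a graph with edge set $\mathcal E$. This cost is decreasing, so $u=(1,\dots,1)$ is optimal, and $\tau(\Gamma)+n^2/2$ is the size of a maximum cut. Our policy secures the minimax cost without computing it.

In period $t=1,\dots,T$, the firm chooses $u_t\in[0,1]^n$. The environment then chooses $l_t$, $f_t$ and $P_t\in\Gamma$, possibly as functions of the history and of $u_t$. Finally $\Xi_t$ is drawn from $P_t$. The firm receives $V_t=u_t\wedge\Xi_t$ and incurs $l_t(u_t)+f_t(V_t)$. It knows neither $P_t$ nor the marginals.

**Assumption 1.**

(A1.a) *The functions $l_t$ and $f_t$ are uniformly bounded cost functions, and $l_t$ is increasing.*

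(A1.b) *The firm observes $V_t$, a subgradient $c_t\ge0$ of $l_t$ at $u_t$, and a random vector $g_t$. The conditional mean of $g_t$, given everything up to and including $\Xi_t$, is a subgradient of $f_t$ at $V_t$.*

(A1.c) *There are known constants $L_i>0$ with $c_{t,i}+|g_{t,i}|\le L_i$.*

The policy runs separately for each product, so we drop the indices $i$ and $t$. Set

$$
M=\lceil\sqrt T\rceil,\qquad N=M(M+1),\qquad\eta=\min\{1/2,\sqrt{(\ln N)/T}\}.
$$

Divide $[0,1]$ into $M$ equal layers. A quantity $\xi$ fills the fraction $z_j(\xi)=\min\{1,(M\xi-j+1)^+\}$ of layer $j$. The policy keeps $N$ weights $q_j$ and $p_{ab}$, where $j,a,b\in\{1,\dots,M\}$. All weights start at one.

**Layer policy.** In each period, perform the following steps.

1. For $0\le k<M$, compute
$$
\nu^k_j=\frac{q_j}{\sum_{a\le j}\sum_{b>k}p_{ab}}\quad(j\le k),\qquad\Psi_k=\sum_{j\le k}\nu^k_j.
$$
2. Let $k$ be the first index with $\Psi_k\ge1$, and choose $\theta\in(0,1]$ so that $(1-\theta)\Psi_{k-1}+\theta\Psi_k=1$. If there is no such index, set $k=M$ and $\theta=0$. Order $u=k/M$.
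3. After delivery, compute $h_j=(c+gz_j(V))/L$ for $j\le k$. For $k'\in\{k-1,k\}$, put
$$
r^{k'}_j=\mathbf 1\{j\le k'\}\,h_j,\qquad r^{k'}_{ab}=-\mathbf 1\{b>k'\}\sum_{j=a}^{k'}\nu^{k'}_jh_j.
$$
Let $r=(1-\theta)r^{k-1}+\theta r^k$, omitting $r^k$ when $\theta=0$.
4. Multiply each $q_j$ by $1+\eta r_j$ and each $p_{ab}$ by $1+\eta r_{ab}$.

With cumulative sums, a period takes $O(T)$ arithmetic operations per product.

The weight $q_j$ collects evidence against ordering layer $j$. The weight $p_{ab}$ collects evidence for ordering a layer $b$ that lies above the current order. Because that layer is unobserved, the policy prices it by the observed layers $j\le k$. Lemma 2 shows that this substitution amounts to tail resampling, provided layer $j$ is scaled by $E[z_b(\Xi)]/E[z_j(\Xi)]$. This factor is unknown. However, it is increasing in $j$ and at most one, so it is a mixture of zero and the step functions $\mathbf 1\{j\ge a\}$. Keeping one weight for each step removes the need to estimate it.

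Define

$$
\varepsilon_T=4\Big(\sum_{i=1}^nL_i\Big)\sqrt{\frac{\ln(6T)}{T}}.
$$

**Theorem 4.** *Under Assumption 1, for all marginals and every $y\in[0,1]^n$, the layer policy satisfies*

$$
E\sum_{t=1}^T\big[l_t(u_t)+f_t(V_t)\big]\le E\sum_{t=1}^T\Big[l_t(y)+\sup_sE_{P_t^s}[f_t(y\wedge\Xi)]\Big]+T\varepsilon_T.
$$

**Corollary 1.** *Suppose in addition that $l_t=l$ and $f_t=f$ for all $t$. Let $C_T$ be the expected average cost of the layer policy.*

(i) *For every tail-stable family $\mathcal P$ that contains all the $P_t$, we have $C_T\le\tau(\mathcal P)+\varepsilon_T$. If $\mathcal P$ is also closed and convex, it contains a distribution under which every policy has expected average cost at least $\tau(\mathcal P)$, even if the policy knows that distribution.*

(ii) *Let $P_t=P$ for all $t$. Then $C_T\le\min_uF_P(u)+\varepsilon_T$ in each of three cases: $P$ has independent components; $P$ is positively dependent and $f$ is supermodular; $P$ is negatively dependent and $f$ is submodular.*

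In the cases of part (ii), the order from a uniformly chosen period is $\varepsilon$-optimal in expectation after $\tilde O((\sum_iL_i)^2/\varepsilon^2)$ censored observations.

Local optimality does not give the guarantee of part (i). Let $l=0$ and $f(v)=6(v_1+v_2-1)^+-v_1-7v_2$, and let $\Xi$ equal $(1/2,1)$ or $(1,0)$ with equal probability. Then $(1,1)$ is a strict local minimizer of $F_P$ with value $-2.75$. The global minimizer $(0,1)$ costs $-3.5$ under every distribution in $\Gamma$. By part (i), the average cost of the layer policy converges to $-3.5$.

Define the *regret relative to* $\mathcal P$ as

$$
\sup_{y\in[0,1]^n}E\sum_{t=1}^T\Big[l_t(u_t)+f_t(V_t)-l_t(y)-\sup_{P\in\mathcal P}E_P[f_t(y\wedge\Xi)]\Big].
$$

Theorem 4 bounds it by $T\varepsilon_T$ whenever $\mathcal P$ is tail-stable and contains every $P_t$. The next result shows that tail stability is needed and that the bound is sharp up to its logarithmic factor.

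**Theorem 5.** (i) *Let $\mathcal P$ be closed and convex but not tail-stable. There are $\delta>0$ and an environment satisfying Assumption 1, with $L_i=1$ and $P_t\in\mathcal P$, in which every policy has regret at least $\delta T$ relative to $\mathcal P$.*

(ii) *Let all capacities equal one. For every policy, some sequence of linear costs satisfying Assumption 1 causes regret at least $(\sum_iL_i)\sqrt{T/8}$.*

Part (ii) is the classical lower bound for online linear optimization. By part (i) and Theorem 4, the existence of a policy with sublinear regret is a fourth condition equivalent to those of Theorem 1.

## 4. An Application: Inventory Substitution with Unknown Supply Distributions

We take the downward substitution model of Chen and Gao (2019), with zero initial inventory, and repeat it for perishable products. Product $i$ can serve any demand class $j\ge i$. The firm pays $c^o_i\ge0$ per unit ordered and $c^e_i$ per unit delivered. The unit holding, shortage and substitution costs are $c^h_i$, $c^p_j$ and $c^s_{ij}$. Given deliveries $v$ and demands $d$, the allocation cost is

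$$
\begin{aligned}
\Lambda(v,d)=\min_{x\ge0}\quad&\sum_{i\le j}c^s_{ij}x_{ij}+\sum_ic^h_i\Big(v_i-\sum_{j\ge i}x_{ij}\Big)+\sum_jc^p_j\Big(d_j-\sum_{i\le j}x_{ij}\Big)\\
\text{s.t.}\quad&\sum_{j\ge i}x_{ij}\le v_i\ \ \forall i,\qquad\sum_{i\le j}x_{ij}\le d_j\ \ \forall j.
\end{aligned}
$$

Capacity vectors are independent across periods with common distribution $P$. Demand vectors are nonnegative, integrable, independent and identically distributed, and independent of the capacities. Demand is observed before allocation, and both distributions are unknown. Thus $l(u)=c^o\cdot u$ and $f(v)=c^e\cdot v+E[\Lambda(v,D)]$.

**Theorem 6.** *In this model the layer policy can be run from the observed deliveries and demands, with*

$$
L_i\ge c^o_i+|c^e_i|+\max\Big\{|c^h_i|,\ \max_{j\ge i}|c^s_{ij}-c^p_j|\Big\}.
$$

*If $P$ is positively dependent, its expected average cost is at most $\min_uF_P(u)+\varepsilon_T$. For any $P$, that cost is at most $\tau(\mathcal P)+\varepsilon_T$ for every tail-stable family $\mathcal P$ containing $P$.*

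The firm thus avoids, in the long run, the loss from ignoring positive dependence without estimating that dependence. If positive dependence fails, the same policy retains its minimax guarantee.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Resampling applies a $\mu_i$-preserving Markov kernel independently to each coordinate, and $(P^s)^{s'}=P^{s\wedge s'}$. This gives (i).

Such kernels keep independent coordinates independent and map product distributions to product distributions. They fix $\otimes_i\mu_i$, so the data-processing inequality shows that they cannot increase a divergence from it. Replacing a function of $\Xi_i^s$ by its conditional mean given $\Xi_i$ preserves covariances across coordinates and does not increase variances. Hence maximal correlations do not increase. This gives (ii).

The argument for (iii) is in the spirit of Müller and Scarsini (2001). It suffices to resample one coordinate $i$ at a level $s$ with $S_i(s)>0$. Let $K\varphi$ be the average of $\varphi$ over this resampling. For each value of the new draw, the replacement map is increasing in $\xi_i$. Hence $K\varphi$ is supermodular whenever $\varphi$ is.

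Put $\psi(a,b)=E_{P_0}[\varphi(a,\Xi_{-i})\mid\Xi_i=b]$. For $a<b$, the function $\varphi(b,\cdot)-\varphi(a,\cdot)$ is increasing, so positive dependence gives

$$
\psi(a,b)+\psi(b,a)\le\psi(a,a)+\psi(b,b).
$$

Averaging over independent draws $a,b$ from the tail yields $E_{P_0}K\varphi\le E_{P_0}\varphi$. Every $P$ in the family therefore satisfies $E_PK\varphi\le E_{P_0}K\varphi\le E_{P_0}\varphi$. In the negatively dependent, submodular case both monotonicities reverse, and the same inequalities hold. ∎

### A.2. Proof of Lemma 2

We construct $\beta$ for one coordinate and then take the product. Drop the index, and let $\bar\xi$ be the right endpoint of the support of $\mu$. Define

$$
H_v(t)=\int_t^1S(\xi)v'(\xi)\,d\xi,\qquad H_w(t)=\int_t^1S(\xi)w'(\xi)\,d\xi.
$$

Equality of the means says that $H_v(0)=H_w(0)$. If $H_w(t)>0$, then $t<u$, and

$$
H_v(t)=H_w(t)+\int_0^tS(\xi)\,[w'(\xi)-v'(\xi)]\,d\xi.
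$$

The last integral is nonnegative and increasing on $[0,u]$, while $H_w$ is continuous and decreasing. Set $G=H_w/H_v$ where $H_w>0$, and $G=0$ elsewhere. Then $G$ is decreasing and right-continuous, takes values in $[0,1]$, and has $G(1)=0$. Let $\beta$ be the probability measure on $[0,1]$ with $\beta((t,1])=G(t)$.

For each $s$, let $\gamma_s$ be the measure with density $Sv'$ on $[0,s)$ and an atom of mass $H_v(s)$ at $s$. For $\xi\le\bar\xi$,

$$
E[v(\Xi^s)\mid\Xi=\xi]=\int_{[0,\xi)}\frac{\gamma_s(dt)}{S(t)}.\tag{5}
$$

Indeed, both sides equal $v(\xi)$ if $\xi\le s$, and both equal $v(s)+H_v(s)/S(s)$ if $\xi>s$.

Each $\gamma_s$ has total mass $H_v(0)$, and $\gamma_s((t,1])=H_v(t)\mathbf 1\{s>t\}$. The mixture $\int\gamma_s\,\beta(ds)$ therefore has total mass $H_w(0)$ and assigns mass $G(t)H_v(t)=H_w(t)$ to $(t,1]$. It must be the measure with density $Sw'$. Integrating (5) against $\beta$ gives (3), and Jensen's inequality gives (4). ∎

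### A.3. Proof of Theorem 1

Let $\mathcal V$ be the convex set of rules $v$ whose components vanish at zero and are increasing and 1-Lipschitz. Write $J_f(v)=\sup_{P\in\mathcal P}E_P[f(v(\Xi))]$. The map $U$ is continuous, and hence so is $R_f$.

**(a) implies (b) and (c).** Let $v\in\mathcal V$ have mean $x$. Since $v_i(\xi)\le v_i(1)\wedge\xi$, we have $U_i(x_i)\le v_i(1)$. Lemma 2 applies with $w(\xi)=U(x)\wedge\xi$, and tail stability gives $R_f(x)\le J_f(v)$. Because $l$ is increasing, the order $U(x)$ is at least as good as any feasible $(u,v)$.

Conversely, every truncation belongs to $\mathcal V$. This proves (b). It also shows that $R_f(x)=\min\{J_f(v):v\in\mathcal V,\ E[v(\Xi)]=x\}$, which is convex in $x$.

**(b) implies (c).** Take $l=0$ and $\tilde f=f+\epsilon\|\cdot\|^2$ with $\epsilon>0$. Put

$$
Q(x)=\inf\{J_{\tilde f}(v):v\in\mathcal V,\ E[v(\Xi)]=x\}\le R_{\tilde f}(x).
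$$

Because the marginals are fixed, $J_{\tilde f}(v)=J_f(v)+\epsilon E\|v(\Xi)\|^2$. Averaging two rules shows that

$$
Q\Big(\frac{x+x'}2\Big)\le\frac{Q(x)+Q(x')}2-\frac\epsilon4\|x-x'\|^2,
$$

so the convex function $Q$ is strictly convex.

Let $x$ lie in the relative interior of its domain, and let $p$ be a subgradient there. Then $x$ is the unique minimizer of $Q(x')-p\cdot x'$. By (b), applied to the cost $\tilde f(v)-p\cdot v$, the larger function $R_{\tilde f}(x')-p\cdot x'$ has the same minimum value. That minimum is attained, so it is attained at $x$, and $R_{\tilde f}(x)=Q(x)$. By continuity, $R_{\tilde f}$ is convex on the whole box. Letting $\epsilon\downarrow0$ proves (c).

**(c) implies (a).** It suffices to treat the resampling of one coordinate $X=\Xi_i$. Write $Y=\Xi_{-i}$, drop the index $i$, and let $\bar\xi$ be the right endpoint of the support of $\mu$.

The functional $\sigma(\varphi)=\sup_{P\in\mathcal P}E_P[\varphi(X,Y)]$ is convex. If $|\varphi-\tilde\varphi|\le e(X)$, then $|\sigma(\varphi)-\sigma(\tilde\varphi)|\le\int e\,d\mu$. This bound justifies the limits taken inside $\sigma$ below. For $s<b<\bar\xi$, define

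$$
Z_s=\frac{\mathbf 1\{X>s\}}{S(s)},\qquad Z_{s,b}=\frac{(b\wedge X-s)^+}{m(b)-m(s)}=\int_s^bZ_t\,\omega_{s,b}(dt),
$$

where $\omega_{s,b}$ is the probability measure on $[s,b]$ with density proportional to $S$.

*Step 1.* We show that, for continuous $A=A(s\wedge X,Y)$ and continuous $h=h(Y)$,

$$
\sigma(A+hZ_s)\le\sigma(A+hZ_{s,b}).\tag{6}
$$

First suppose that $s>0$, that $\mu(\{s\})=0$, and that $A$ and $h$ are smooth. For $\epsilon>0$, consider

$$
f(x,y)=A(s\wedge x,y)+h(y)(x-s)^++\epsilon x^2+C\big[(s-x)^++((s-x)^+)^2+\|y\|^2\big].
$$

For large $C$, its Hessian is positive semidefinite on each side of the hyperplane $x=s$. The function is continuous across that hyperplane, and its derivative in $x$ jumps upward. Thus $f$ is a cost function.

Order $t\in[s,b]$ of product $i$ and the full capacity of every other product. The expectation of the bracket depends on neither $t$ nor $P$. Applying (c) and letting $\epsilon\downarrow0$ shows that $\sigma(A+h\,(t\wedge X-s)^+)$ is convex as a function of $m(t)$. Rescale $h$ and put $\lambda=(m(t)-m(s))/(m(b)-m(s))$ to obtain

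$$
\sigma(A+\lambda hZ_{s,t})-\sigma(A)\le\lambda\,[\sigma(A+hZ_{s,b})-\sigma(A)].
$$

By convexity of $\sigma$, the left side is at least $\lambda[\sigma(A)-\sigma(A-hZ_{s,t})]$. Divide by $\lambda$ and let $t\downarrow s$:

$$
\sigma(A+hZ_{s,b})\ge2\sigma(A)-\sigma(A-hZ_s).\tag{7}
$$

Uniform approximation extends (7) to continuous $A$ and $h$. Since $s$ is not an atom, $Z_s$ is an $L^1(\mu)$ limit of continuous functions of $s\wedge X$. We may therefore apply (7) with $A+(1-\theta)hZ_s$ in place of $A$ and $\theta h$ in place of $h$. Define the finite convex functions

$$
\chi_0(\theta)=\sigma(A+(1-\theta)hZ_s),\qquad\chi_1(\theta)=\sigma(A+(1-\theta)hZ_s+\theta hZ_{s,b}).
$$

As $\theta\downarrow0$, we get $\chi_1(\theta)\ge2\chi_0(\theta)-\chi_0(2\theta)=\chi_0(0)+o(\theta)$. Since $\chi_1(0)=\chi_0(0)$, the right derivative of $\chi_1$ at zero is nonnegative. Hence $\chi_1(1)\ge\chi_1(0)$, which is (6).

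For general $s$, apply (6) at nonatoms $s'\downarrow s$. This is allowed because $A$ is also a continuous function of $(s'\wedge X,Y)$.

*Step 2.* Let $\varphi$ be 1-Lipschitz. Let $K_t\varphi$ be its average over resampling of $X$ at level $t$, and put $\Phi(t)=\sigma(K_t\varphi)$. For $s<b<\bar\xi$, set

$$
A=\varphi(s\wedge X,Y),\qquad h(y)=\int_{(b,1]}[\varphi(x,y)-\varphi(s,y)]\,\mu(dx),\qquad\Delta=(b-s)\,\mu((s,b]).
$$

The function $\tilde\varphi=A+[\varphi(X,Y)-\varphi(s,Y)]\mathbf 1\{X>b\}$ differs from $\varphi$ by at most $(b-s)\mathbf 1\{s<X\le b\}$. For $t\in[s,b]$, it satisfies $K_t\tilde\varphi=A+hZ_t$. Resampling preserves $\mu$, so

$$
|\Phi(t)-\sigma(A+hZ_t)|\le\Delta\qquad(s\le t\le b).\tag{8}
$$

Since $|h|\le1$, comparing $t=s$ with $t=b\downarrow s$ shows that $\Phi$ is right-continuous on $[0,\bar\xi)$. Combining (6), (8) and the bound $\sigma(A+hZ_{s,b})\le\int\sigma(A+hZ_t)\,\omega_{s,b}(dt)$ gives

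$$
\Phi(s)\le\int\Phi\,d\omega_{s,b}+2\Delta.\tag{9}
$$

For $0<t<\bar\xi$, let $s\uparrow t$ and then $b\downarrow t$ in (9). This yields $\limsup_{s\uparrow t}\Phi(s)\le\Phi(t)$. Also $|\Phi(t)-\sigma(\varphi)|\le\bar\xi-t$ for $t\le\bar\xi$. Thus $\Phi$ is upper semicontinuous on $[0,\bar\xi]$, and $\Phi(\bar\xi)=\sigma(\varphi)$.

*Step 3.* Fix $s_0<\bar\xi$ and $\epsilon>0$. Let $s$ maximize $\Phi(t)+\epsilon t$ on $[s_0,\bar\xi]$. If $s<\bar\xi$, then (9) implies

$$
2(b-s)\,\mu((s,b])\ge\epsilon\int(t-s)\,\omega_{s,b}(dt)\ge\epsilon\,(b-s)\frac{S(b)}{2S(s)}.
$$

This is impossible as $b\downarrow s$. Hence $s=\bar\xi$, and letting $\epsilon\downarrow0$ gives $\Phi(s_0)\le\sigma(\varphi)$.

We have shown that $E_P[K_{s_0}\varphi]\le\sigma(\varphi)$ for every $P\in\mathcal P$ and every 1-Lipschitz $\varphi$. By scaling and density, this holds for every continuous $\varphi$. Since $\mathcal P$ is closed and convex, the separation theorem places the resampled distribution in $\mathcal P$. Levels $s_0\ge\bar\xi$ change nothing. ∎

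### A.4. Proofs of Theorems 2 and 3

For Theorem 2, write $v(\mathbf 1)=(v_1(1),\dots,v_n(1))$. Consider $l(v(\mathbf 1))+E_P[f(v(\Xi))]$ on the convex set of $v\in\mathcal V$ with $l(v(\mathbf 1))<\infty$. It is convex and lower semicontinuous in $v$ under the uniform norm. It is affine and continuous in $P$, and $\mathcal P$ is compact and convex. The minimax theorem of Sion (1958) and Theorem 1 give $P^*\in\mathcal P$ with

$$
\tau(\mathcal P)=\inf_v\big\{l(v(\mathbf 1))+E_{P^*}[f(v(\Xi))]\big\}\le\inf_uF_{P^*}(u)\le\tau(\mathcal P).
$$

For Theorem 3, suppress $z$ and take $v$ and $w$ as in Lemma 2. By (3),

$$
f(w(\Xi))\le\int E[f(v(\Xi^s))\mid\Xi]\,\beta(ds).
$$

Recall that $\mathrm{CVaR}_\alpha(X)$ is the maximum of $E[\zeta X]$ over $0\le\zeta\le1/(1-\alpha)$ with $E\zeta=1$. Choose a maximizer for $f(w(\Xi))$ that is a function of $\Xi$. Multiplying by it and taking expectations gives

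$$
\mathrm{CVaR}_\alpha[f(w(\Xi))]\le\int\mathrm{CVaR}_\alpha[f(v(\Xi^s))]\,\beta(ds).
$$

Mixing over $\alpha$ proves (4) with $\rho$ in place of $E$. The proof that (a) implies (b) now applies unchanged. Finally, $\rho_P$ is monotone and convex. Hence the transformed objective is jointly convex in $(z,u,v)$ when $l$ and $f$ are jointly convex, and partial minimization preserves convexity. ∎

### A.5. Proofs of Theorem 4 and Corollary 1

Steps 1–3 concern one product.

*Step 1: every cumulative reward is small.* By the definition of $\nu^{k'}$,

$$
\sum_jq_jr^{k'}_j+\sum_{a,b}p_{ab}r^{k'}_{ab}=\sum_{j\le k'}h_j\Big(q_j-\nu_j^{k'}\sum_{a\le j}\sum_{b>k'}p_{ab}\Big)=0.
$$

The same holds for $r$, so the total weight remains $N$. Since $|h_j|\le1$, the choice of $\theta$ puts every entry of $r$ in $[-1,1]$. Thus all weights stay positive and at most $N$.

For any fixed entry $e$ of $r$, it follows that $\sum_t\ln(1+\eta r_{t,e})\le\ln N$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain $\sum_tr_{t,e}\le(\ln N)/\eta+\eta T$. Therefore, on every sample path,

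$$
\sum_{t=1}^Tr_{t,e}\le2\sqrt{T\ln N}.\tag{10}
$$

When $\eta=1/2$, we have $T\le4\ln N$, and (10) follows from the trivial bound $T$.

*Step 2: a substitute for the comparison order.* Put $e_j=E[z_j(\Xi)]$. These numbers decrease in $j$, and $m(k/M)=M^{-1}\sum_{j\le k}e_j$. They are used only in the analysis.

Fix a period with order $u=k/M$. If $k<M$, set $\nu_j=(1-\theta)\nu^{k-1}_j+\theta\nu^k_j$ for $j\le k$, where $\nu_k^{k-1}=0$. These numbers sum to one. For the comparison order $y$, define

$$
w(\xi)=\begin{cases}y\wedge\xi,&y\le u,\\[2pt] u\wedge\xi+[m(y)-m(u)]\displaystyle\sum_{j\le k}\frac{\nu_j}{e_j}z_j(\xi),&y>u.\end{cases}\tag{11}
$$

If $m(y)=m(u)$, the added term is read as zero. Otherwise every $e_j$ in it is positive.

The function $w$ is determined before the current capacity is drawn. It has mean $m(y)$ and is constant above $u\wedge y$. Moreover, $w(\xi)-y\wedge\xi$ is increasing below $u\wedge y$. Hence $w$ and $v(\xi)=y\wedge\xi$ satisfy the hypotheses of Lemma 2.

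*Step 3: the linearized regret.* Define

$$
D=c\,(u-y)+g\,(V-w(\Xi)).
$$

For each $b$ with $e_b>0$, put $\pi_{1b}=e_b/e_1$ and $\pi_{ab}=e_b/e_a-e_b/e_{a-1}$ for $2\le a\le b$. Set all other $\pi_{ab}$ to zero. These coefficients are nonnegative and do not depend on the period. They satisfy

$$
\sum_a\pi_{ab}\le1,\qquad\sum_{a\le j}\pi_{ab}=\frac{e_b}{e_j}\quad(j\le b),\tag{12}
$$

where the ratio is read as zero if $e_b=0$. We claim that, when $y=\kappa/M$ for an integer $\kappa$,

$$
D\le\frac LM\Big(\sum_{j>\kappa}r_j+\sum_{b\le\kappa}\sum_a\pi_{ab}r_{ab}+1\Big).\tag{13}
$$

Note that $z_j(V)=z_j(\Xi)$ for $j\le k$.

If $\kappa<k$, then $D=(L/M)\sum_{j=\kappa+1}^kh_j$. The first sum in (13) equals $\sum_{j=\kappa+1}^kh_j-(1-\theta)h_k$, and the double sum vanishes. Thus (13) holds.

If $\kappa\ge k$, the first sum vanishes. In the double sum, the terms with $b<k$ vanish, and those with $b=k$ total at least $-1$. This settles $\kappa=k$, where $D=0$. For $\kappa>k$, formula (11) gives

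$$
\begin{aligned}
D&=-\frac1M\sum_{b=k+1}^\kappa\sum_{j\le k}\nu_j\Big(c+\frac{e_b}{e_j}\,g\,z_j(\Xi)\Big)\\
&\le-\frac LM\sum_{b=k+1}^\kappa\sum_{j\le k}\nu_j\frac{e_b}{e_j}h_j
=\frac LM\sum_{b=k+1}^\kappa\sum_a\pi_{ab}r_{ab}.
\end{aligned}
$$

The inequality uses $c\ge0$ and $e_b/e_j\le1$. The last equality uses (12) and the fact that $r_{ab}=-\sum_{j=a}^k\nu_jh_j$ for $b>k$. This proves (13).

For general $y$, let $y'=\lfloor My\rfloor/M$. Replacing $y$ by $y'$ changes $w$ by at most $1/M$. This is immediate if $y\le u$. If $y>u$, then $y'\ge u$, and it follows from $m(y)-m(y')\le e_j/M$ for all $j\le k$. Hence $D$ changes by at most $L/M$.

The coefficients of the rewards inside the parentheses in (13) are nonnegative, constant over time, and sum to at most $M$. Summing over periods and using (10), $M\ge\sqrt T$ and $N\le6T$, we obtain

$$
\sum_{t=1}^TD_t\le2L\sqrt{T\ln N}+\frac{2LT}M\le4L\sqrt{T\ln(6T)}.\tag{14}
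$$

*Step 4: combining the products.* Let $w_t$ collect the functions (11) for all products. By Lemma 2, $w_t(\Xi_t)\in[0,1]^n$ almost surely. Convexity and (A1.b) give

$$
E[l_t(u_t)+f_t(V_t)]\le E[l_t(y)+f_t(w_t(\Xi_t))]+E\sum_iD_{t,i}.
$$

Condition on everything that precedes the draw of $\Xi_t$. This fixes $w_t$, $f_t$ and $P_t$, so (4) bounds the conditional mean of $f_t(w_t(\Xi_t))$ by $\sup_sE_{P_t^s}[f_t(y\wedge\Xi)]$. Summing over $t$ and applying (14) to each product proves Theorem 4.

For Corollary 1(i), tail stability gives $P_t^s\in\mathcal P$ for all $s$ and $t$. Minimizing over $y$ yields the upper bound. For the lower bound, draw the capacities independently in each period from the distribution $P^*$ of Theorem 2. Every order then has expected cost at least $\tau(\mathcal P)$.

For Corollary 1(ii), use $\mathcal P=\{P\}$ in the independent case. In the other two cases, use the family of Lemma 1(iii) with $P_0=P$. The function $\xi\mapsto f(u\wedge\xi)$ inherits supermodularity or submodularity from $f$, so $\tau(\mathcal P)=\min_uF_P(u)$. ∎

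### A.6. Proof of Theorem 5

(i) By Theorem 1, some cost function $f$ has a nonconvex $R_f$. Scale $f$ to be 1-Lipschitz. Since $R_f$ is continuous, there are points $x^0,x^1$ with midpoint $\bar x$, and a number $\delta>0$, such that

$$
R_f(x)>\tfrac12[R_f(x^0)+R_f(x^1)]+\delta\qquad\text{whenever }\|x-\bar x\|_\infty\le\delta.
$$

The environment sets $l_t=0$ and examines the expected deliveries $x_t=m(u_t)$. If $\|x_t-\bar x\|_\infty\le\delta$, it takes $f_t=f$ and a distribution $P_t\in\mathcal P$ under which the expected cost exceeds the right side above. By compactness, finitely many distributions suffice for this choice.

Otherwise, it takes any fixed $P_t\in\mathcal P$ and $f_t(v)=\pm v_i$. The index and sign are chosen so that $\pm(x_{t,i}-\bar x_i)>\delta$.

In either case, the firm's conditional expected cost exceeds the average of the worst-case costs of $U(x^0)$ and $U(x^1)$ by at least $\delta$. Summing over periods shows that the regret against one of these two orders is at least $\delta T$.

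(ii) Take $l_t=0$ and $f_t(v)=\zeta_t\sum_iL_iv_i$, where the $\zeta_t$ are independent uniform signs. Every policy has expected total cost zero. The best fixed order in hindsight has expected total cost

$$
-\tfrac12\Big(\sum_iL_i\Big)E\Big|\sum_t\zeta_t\Big|\le-\Big(\sum_iL_i\Big)\sqrt{T/8},
$$

by the Khintchine inequality $E|\sum_t\zeta_t|\ge\sqrt{T/2}$. Some fixed sign sequence therefore causes the stated regret. ∎

### A.7. Proof of Theorem 6

Linear programming duality gives

$$
\Lambda(v,d)=\max\big\{\alpha\cdot v-\gamma\cdot d:\ \alpha_i\le c^h_i,\ \ \gamma_j\ge-c^p_j,\ \ \alpha_i-\gamma_j\le c^s_{ij}\ (i\le j)\big\}.
$$

Thus $\Lambda(\cdot,d)$ is convex. The feasible set is a lattice, and the objective is supermodular in $(\alpha,\gamma,v)$. Maximization over a lattice preserves supermodularity (Topkis 1998, Theorem 2.7.6), so $\Lambda(\cdot,d)$ and $f$ are supermodular.

Since $v\ge0$, an optimal solution remains optimal when each $\alpha_i$ is raised to $\min\{c^h_i,\min_{j\ge i}(c^s_{ij}+\gamma_j)\}$. After this change,

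$$
\min\Big\{c^h_i,\ \min_{j\ge i}(c^s_{ij}-c^p_j)\Big\}\le\alpha_i\le c^h_i.
$$

This $\alpha$ is a subgradient of $\Lambda(\cdot,d)$ at $v$, so $f$ is a cost function. Compute $\alpha$ at $(V_t,D_t)$, and set $c_t=c^o$ and $g_t=c^e+\alpha$. Because $D_t$ is independent of the past and of $\Xi_t$, Assumption 1 holds with the stated $L_i$. Both claims now follow from Corollary 1. ∎

## Endnote

The layer policy uses three standard devices from online learning. Choosing the action so that the weighted reward vanishes follows Blackwell (1956). Weights that are active only in some periods are sleeping experts, as in Blum and Mansour (2007). The multiplicative update and the estimate (10) follow Cesa-Bianchi et al. (2007). The contributions here are the choice of weights and rewards, the substitute (11), and its connection to tail resampling through Lemma 2.
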